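# Approximate Equilibria in Stochastic Games That Are Finite up to Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted $n$-player stochastic games, with bounded rewards and countably supported transitions, whose states and actions may be infinite in number but fall into finitely many symmetry classes. Such a game can lack approximate equilibria, as "name the larger integer" shows. We prove that if no stage contains a *race*, meaning sequences of actions along which the order of taking limits matters, then stationary $\varepsilon$-equilibria exist for every $\varepsilon>0$. They use finitely many actions in each state and respect the symmetry classes. Neither compactness nor amenability is assumed. For classes of these games with finitely many outcomes, defined by forbidden finite patterns, the larger-integer game is the only obstruction. Symmetry cannot be dropped: we construct a race-free two-player one-shot game with finitely many outcomes and no $\varepsilon$-equilibrium for small $\varepsilon$.

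## 1 Introduction and Background

Zinkevich (n.d.) proves that a finite stochastic game with a symmetry has a symmetric Nash equilibrium. His symmetries relate *situations*, which are pairs of a state and a player. The result suggests that agents only need to reason about situations that really differ. Suppose, then, that a game has infinitely many states and actions, but only finitely many up to symmetry. Does it still have an equilibrium?

Consider his guessing game, in which A hides a number and B tries to name it. Whether there are ten numbers or twenty, each player has one action up to symmetry, and uniform play is an equilibrium. Now allow every integer. There is no uniform distribution and no exact equilibrium. However, playing uniformly on a large finite set is nearly an equilibrium.

Next, let A choose an even integer and B an odd one, and let the larger number win. Again each player has one action up to symmetry, since both numbers can be shifted by two. Yet every mixed action can be beaten with probability close to one, so there is no approximate equilibrium. If both players send their choices to infinity, the result of this game depends on who goes faster. In the guessing game it does not. We call this dependence a race.

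Our main theorem says that a discounted game which is finite up to symmetry and has no race has stationary approximate equilibria, for any finite number of players. Each player first chooses a class of actions, with probabilities that are the same in symmetric situations and do not depend on the accuracy. The player then draws an action from a finite lottery on that class.

The difficulty is to find these lotteries. The symmetry group may preserve no probability on the actions, even a finitely additive one. We use a two-sided random walk on the group to construct lotteries that, although not invariant, look almost invariant to each single opponent.

## 2 Related Work

Nash (1951) proved the existence of symmetric equilibria in finite games, and Fink (1964) that of stationary equilibria in finite discounted stochastic games. Recent work on exploiting symmetry also concerns finite games (Tewolde et al., 2025; Evangelidis & Parker, 2026). The standard existence theorems for infinite games require some compactness (Wald, 1945; Glicksberg, 1952; Reny, 1999). The larger-integer game is Wald's example.

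For two players, the absence of races is the double-limit condition of Grothendieck (1952), which is related to stability in model theory. Conditions of this kind yield minimax theorems (Young, 1971; Hanneke et al., 2021; Daskalakis & Golowich, 2022). In general-sum games they yield approximate *coarse correlated* equilibria (Assos et al., 2023). Theorem 3 below shows that they do not yield approximate Nash equilibria. Theorem 1 shows that they do when the game is finite up to symmetry.

The closest use of infinite symmetry that we know is by Capraro and Scarsini (2013). They obtain equilibria for games played on certain countable amenable groups, using finitely additive strategies. Our groups are arbitrary, our games are dynamic, and our mixed actions have finite support.

For two players, our key step (Lemma 4) also follows from the fixed point theorem of Ryll-Nardzewski (1967). With three players the corresponding fixed point need not exist, as an example in Section 5 shows. Our argument borrows the boundary limits of stationary measures from Furstenberg (1963), and the use of a two-sided walk from Kaimanovich (2003).

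## 3 Stochastic Games

**Definition 1** *A **stochastic game** has players $1,\dots,n$, a nonempty set of states $\mathcal S$, and a nonempty action set $\mathcal A_p(s)$ for each player $p$ and state $s$. For each joint action $a\in\prod_p\mathcal A_p(s)$ there are rewards $R_p(s,a)$ and a countably supported distribution $T(s,a,\cdot)$ of the next state. Rewards are uniformly bounded and are discounted by $\gamma\in[0,1)$.*

These sets may have any cardinality, and we regard the action sets as disjoint. Mixed actions are countably supported, so no measurability assumptions are needed. A **lottery** is a mixed action with finite support. Functions of joint actions extend to independent mixed actions by expectation.

**Definition 2** *A strategy of $p$ is an **$\varepsilon$-best response** to a stationary profile $\sigma$ if, from every initial state, no history-dependent strategy improves $p$'s expected discounted reward against $\sigma_{-p}$ by more than $\varepsilon$. The profile $\sigma$ is an **$\varepsilon$-equilibrium** if each $\sigma_p$ is an $\varepsilon$-best response to it.*

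**Definition 3** *Let $u:A_1\times\dots\times A_n\to\mathbb R$ be bounded. Choose a sequence $(a_p^k)_{k\ge1}$ in each $A_p$, with repetitions allowed. Each ordering of the players gives an iterated limit of $u(a_1^{k_1},\dots,a_n^{k_n})$. The sequences form a **race** if two of these iterated limits exist and differ. If there is no race, $u$ is **race-free**.*

## 4 Symmetry

Let $E$ be an equivalence relation on the situations $(s,p)$, with a finite set of classes $\mathcal C$. The **consequence** of a joint action for player $p$ records her reward and the distribution of her next class:

$$c_p(s,a)=\Big(R_p(s,a),\ \Big(\sum_{s':\,(s',p)\in C}T(s,a,s')\Big)_{C\in\mathcal C}\Big).$$

The game is race-free if every coordinate of every $c_p(s,\cdot)$ is race-free.

**Definition 4** *A **matching** $g$ from $s$ to $s'$ consists of a permutation $p\mapsto gp$ of the players and bijections $\mathcal A_p(s)\to\mathcal A_{gp}(s')$ such that, for all $p$ and all joint actions $a$,*

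$$((s,p),(s',gp))\in E,\qquad c_{gp}(s',ga)=c_p(s,a).$$

*The relation $E$ is a **symmetry** if, whenever $((s,p),(s',p'))\in E$, some matching from $s$ to $s'$ takes $p$ to $p'$. Two actions are in the same **action class** if a matching takes one to the other. A game with a symmetry is **finite up to symmetry** if it has finitely many action classes.*

Matchings are closed under composition and inversion, so the action classes form a partition. Each action class belongs to one class $C\in\mathcal C$ and has a member in every situation of $C$. A **cell** is a nonempty intersection of an action class with a set $\mathcal A_p(s)$.

This is a variant of Zinkevich's definition. As in his, the symmetry is local and need not come from an automorphism of the whole game. Unlike his, it requires joint actions to be matched player by player. A bijection between two infinite sets of joint actions would say little about how they are arranged.

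**Definition 5** *A **symmetric plan** $w$ gives, for each $C\in\mathcal C$, a probability vector $(w_\alpha)$ on the action classes belonging to $C$. Given a lottery $\lambda_X$ on each cell $X$, the plan defines the stationary profile*

$$\sigma(w,\lambda)_p(s)=\sum_\alpha w_\alpha\,\lambda_{\alpha\cap\mathcal A_p(s)},$$

*where the sum is over the classes available to $p$ in $s$.*

**Theorem 1** *Suppose a stochastic game is finite up to symmetry and race-free. Then there are a symmetric plan $w^*$ and a function $v:\mathcal C\to\mathbb R$ such that, for every $\varepsilon>0$, some choice of lotteries $\lambda$ has the following properties.*

1. *For every symmetric plan $w$ there is a symmetric plan $w'$ such that each $\sigma(w',\lambda)_p$ is an $\varepsilon$-best response to $\sigma(w,\lambda)$.*
2. *The profile $\sigma(w^*,\lambda)$ is an $\varepsilon$-equilibrium. Its value in every situation of class $C$ is within $\varepsilon$ of $v(C)$.*

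An individual game can contain a race and still have an equilibrium, for instance when the racing actions are dominated. Our converse therefore concerns classes of games.

**Definition 6** *Fix a finite set $O$ of outcomes. A **form** is a map $\omega:A_1\times\dots\times A_n\to O$. It **avoids** a family $\mathcal P$ of finite forms if none of its restrictions to finite action sets belongs to $\mathcal P$, up to renaming actions. A game avoids $\mathcal P$ if, in each state, all consequences are functions of the outcome of a form that avoids $\mathcal P$.*

*In a **larger-integer form**, one player chooses an even integer, another chooses an odd integer, and the rest have one action each. The outcome is $o$ if the even integer is larger and $o'\ne o$ otherwise.*

**Theorem 2** *Fix $n\ge2$, $\gamma$, $O$ and $\mathcal P$. The following are equivalent.*

1. *Every stochastic game that is finite up to symmetry and avoids $\mathcal P$ has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*
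2. *No larger-integer form avoids $\mathcal P$.*

**Theorem 3** *There is a race-free two-player one-shot game, with countable action sets and finitely many reward values, that has no $\varepsilon$-equilibrium for some $\varepsilon>0$.*

The proof of Theorem 1 occupies Sections 6–8. We extend a race-free function to limits of lotteries, construct the lotteries by a random walk, and then reduce best responses to a finite Markov decision process. Theorems 2 and 3 are proved in Section 9. We begin with examples.

## 5 Examples of Symmetry

When there are finitely many outcomes, races can be excluded by looking at two players at a time. A **ladder** of length $N$ in a form consists of actions $x_1,\dots,x_N$ of one player, actions $y_1,\dots,y_N$ of another, and fixed actions of the rest. The outcome at $(x_k,y_l)$ must be $o$ for $k>l$ and $o'\neq o$ for $k\le l$.

**Lemma 1** *If a function of the outcome of a form has a race, then the form has ladders of every length, all with the same two players and the same two outcomes.*

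By Ramsey's theorem, we may restrict the race to an infinite set of indices on which the outcome at pairwise distinct $k_1,\dots,k_n$ depends only on their order. This preserves the iterated limits that exist. Hence two orders give different outcomes, and so do two orders that differ by exchanging adjacent players $p$ and $q$.

Give the smallest indices to the players preceding $p$ and $q$, in order. Give the next $2N$ indices alternately to $p$ and $q$, and give later indices to the remaining players, in order. This is a ladder of length $N$. ∎

**Corollary 1** *Suppose a game is finite up to symmetry, and in each state the consequences are functions of the outcome of a form whose ladders have bounded length. Then the conclusions of Theorem 1 hold.*

**Names.** Let states and actions be tuples of bounded length from an infinite set of names, each tuple carrying one of finitely many labels. The names might be channels, addresses or passwords. Suppose the rules are invariant under all permutations of the names, as in the automata of Bojańczyk et al. (2014). The game is then finite up to symmetry, and consequences depend only on the labels and on which names are equal.

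Any such dependence has bounded ladders. Given a ladder, let $t_k$ list the names in $x_k$, $y_k$, the state and the fixed actions. Color each pair $k<l$ by its labels and the equality pattern of $(t_k,t_l)$. A sufficiently long ladder has indices $k<l<m$ whose three pairs have the same color.

If $t_k(i)=t_l(j)$, then also $t_k(i)=t_m(j)=t_l(i)$. Thus $t_l(j)=t_m(j)$, which gives $t_k(j)=t_l(j)$, and hence $t_k(j)=t_l(i)$. So $(t_k,t_l)$ and $(t_l,t_k)$ have the same pattern and labels. Then $(x_k,y_l)$ and $(x_l,y_k)$ have the same outcome, a contradiction.

**Directions.** Let there be finitely many states, and let each player choose a unit vector in a real Hilbert space. Suppose rewards and transition probabilities are continuous functions of the matrix of inner products. Orthogonal maps are matchings, so each situation has one action class.

Along weakly convergent subsequences, every iterated limit of the inner product of two players' vectors is the inner product of their weak limits. So there is no race. The same holds if the players are restricted to finitely many orbits of any group of orthogonal maps.

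**A tree.** Let three players choose vertices of the infinite 3-regular tree. Player 1 earns a dollar if players 2 and 3 are adjacent and player 3 is the nearer of the two to her. To see that this reward is race-free, pass to subsequences that are constant or leave every finite set. If the sequence of player 2 or player 3 leaves every finite set, all iterated limits are zero. Otherwise only player 1 moves.

Against fixed adjacent opponents, player 1's reward is the indicator of a half-tree. No finitely additive probability gives all half-trees the same mass: two half-trees can partition the tree, while three can be disjoint. Thus even a limit of lotteries cannot be invariant on the functions that matter to player 1. This particular game is easy to solve, but it shows that a general proof cannot rely on invariant distributions.

## 6 Limits of Lotteries

Let $M_p$ be the set of **means** on $A_p$, that is, positive linear functionals on $\ell^\infty(A_p)$ that take the value $1$ at the constant function $1$. It is convex and weak* compact. It can be identified with the Radon probabilities on the compact space $\beta A_p$ of ultrafilters. For $X\subseteq A_p$, the lotteries on $X$ are dense among the means that give $X$ mass one.

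We use the following theorem (Grothendieck, 1952; Glicksberg, 1961). *If $f$ is bounded and separately continuous on a product $B\times B'$ of compact Hausdorff spaces, and $\nu$ is a Radon probability on $B'$, then $x\mapsto\int f(x,y)\,d\nu(y)$ is continuous.*

**Lemma 2** *A bounded race-free function $u$ has a unique extension to $M_1\times\dots\times M_n$ that is affine and continuous in each variable separately.*

Fix ultrafilters $\mathcal U_p$ on the sets $A_p$. For an ordered list $L$ of distinct players, let $u_L$ be the function of the remaining players' actions obtained by taking ultrafilter limits in that order. Thus $u_\emptyset=u$ and $u_{pL}=\lim_{a_p\to\mathcal U_p}u_L$.

Choose actions recursively in the order $a_1^1,\dots,a_n^1,a_1^2,\dots$, requiring

$$|u_L(a_p^k,b)-u_{pL}(b)|<1/k$$

for every list $L$ omitting $p$ and every tuple $b$ of previously chosen actions of the remaining players. These are finitely many conditions, and each holds on a member of $\mathcal U_p$. So the choice is possible.

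Working outward from the innermost limit, every iterated limit along these sequences exists and equals the corresponding iterated ultrafilter limit. As there is no race, the ultrafilter limit does not depend on the order. It defines a function on $\prod_p\beta A_p$. This function is continuous in the outermost variable, and hence in each variable.

Now replace $\beta A_p$ by $M_p$, one player at a time, by integration. The result is affine and continuous in the new variable. It remains continuous in each other variable by the quoted theorem, and it remains affine in the variables already replaced. Uniqueness follows from the density of lotteries. ∎

We write $u$ for the extension as well. By density, $u(\nu_p,\nu_{-p})$ is the value of the mean $\nu_p$ at the function $a_p\mapsto u(a_p,\nu_{-p})$.

**Lemma 3** *Let $\mu\in M_q$ give mass one to $X$. For $i=1,\dots,m$, let $f_i$ be separately affine and continuous on $M_q\times M_{p_i}$. For every $\delta>0$ there is a lottery $\lambda$ on $X$ such that $|f_i(\lambda,a)-f_i(\mu,a)|\le\delta$ for all $i$ and all $a\in A_{p_i}$.*

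Take a net of lotteries $\lambda$ on $X$ converging to $\mu$. Then $f_i(\lambda,\nu)\to f_i(\mu,\nu)$ for every mean $\nu$. Means span the dual of $\ell^\infty(A_{p_i})$. Hence $(f_i(\lambda,\cdot))_i$ converges weakly to $(f_i(\mu,\cdot))_i$ in the finite product of these spaces. The tuples arising from lotteries on $X$ form a convex set, whose weak and norm closures agree by Mazur's theorem. ∎

## 7 Symmetric Lotteries

In this section a group $\Gamma$ acts, with finitely many orbits, on the disjoint union of nonempty sets $A_1,\dots,A_n$, and it permutes these sets. It therefore acts on joint actions. Let $\Phi$ be a finite set of bounded race-free functions of the joint action, with $u\circ g\in\Phi$ whenever $u\in\Phi$ and $g\in\Gamma$.

Here a cell is a nonempty intersection of an orbit with some $A_p$. A **system** $\kappa$ assigns to each cell $X$ a mean $\kappa_X$ giving $X$ mass one. The group acts on systems by $(g\kappa)_{gX}=g(\kappa_X)$.

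A **test** $\tau$ consists of a function $u\in\Phi$, a player $p$, an action $a\in A_p$, and a cell $X_q\subseteq A_q$ for each $q\ne p$. Its value on a system is

$$\tau(\kappa)=u\big(a,(\kappa_{X_q})_{q\ne p}\big).$$

In such expressions, each argument occupies the position of the player to whom it belongs. By the uniqueness in Lemma 2,

$$\tau(g\kappa)=(u\circ g)\big(g^{-1}a,(\kappa_{g^{-1}X_q})_{q\ne p}\big).$$

Thus $\tau\circ g$ is again a test.

**Theorem 4** *Under these assumptions, for every $\delta>0$ there is a system $\lambda$ of lotteries such that $|\tau(g\lambda)-\tau(\lambda)|\le\delta$ for all tests $\tau$ and all $g\in\Gamma$.*

We first prove an exact statement about means.

**Lemma 4** *If $\Gamma$ and the sets $A_p$ are countable, there is a system $\mu$ such that $\tau(g\mu)=\tau(\mu)$ for all $\tau$ and $g$.*

*A metrizable space of systems.* Let $F_p\subseteq\ell^\infty(A_p)$ be the closed linear span of the functions $u(\cdot,a_{-p})$, for $u\in\Phi$ and pure $a_{-p}$. This space is separable. It contains $u(\cdot,\nu_{-p})$ for arbitrary means $\nu_{-p}$, because Lemma 3 lets us replace these means by lotteries, one at a time, with arbitrarily small uniform error.

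Consequently each $u\in\Phi$ depends on $\nu_p$ only through its restriction to $F_p$. For the rest of this proof we identify means with their restrictions. The restrictions form a compact convex metrizable space $K_p$. Each $u$ is separately continuous on $\prod_pK_p$, and is therefore Borel, since the factors are compact and metrizable.

The systems likewise form a compact convex metrizable space $K$. Each $g$ carries $F_p$ onto $F_{gp}$, so $\Gamma$ acts on $K$ by affine homeomorphisms.

*The random walk.* Choose a probability $\rho$ on $\Gamma$ with $\rho(g)=\rho(g^{-1})>0$ for all $g$. The continuous affine map $\kappa\mapsto\sum_g\rho(g)\,g\kappa$ has a fixed point $\nu\in K$. Let $h=(h_t)_{t\in\mathbb Z}$ be independent with law $\rho$, and define $g_t$ for all integers $t$ by

$$g_0=1,\qquad g_t=g_{t-1}h_t.$$

Evaluate $(g_t\nu)_{t\ge0}$ at any cell and any function in the corresponding $F_p$. The result is a bounded martingale. Since $\rho$ is symmetric, the same holds for $(g_{-t}\nu)_{t\ge0}$. By separability, the limits

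$$\mu^+=\lim_{t\to+\infty}g_t\nu,\qquad \mu^-=\lim_{t\to-\infty}g_t\nu$$

exist in $K$ almost surely. They are independent, as they depend on disjoint sets of increments. Shifting the increments by $k$ replaces $g_t$ by $g_k^{-1}g_{k+t}$ and $\mu^\pm$ by $g_k^{-1}\mu^\pm$.

*Moving one player from the past to the future.* Fix a test $(u,p,a,(X_q))$, a player $j\ne p$, and a sign $e_q\in\{+,-\}$ for each $q\ne p,j$. Define the random continuous function

$$H(\kappa)=u\big(a,\ \kappa_{X_j},\ (\mu^{e_q}_{X_q})_{q\ne p,j}\big).$$

We claim that $H(\mu^+)=H(\mu^-)$ almost surely.

Suppose not. Since $H(g_t\nu)\to H(\mu^-)$ as $t\to-\infty$, there are $\delta>0$ and $m$ for which the event

$$B=\big\{\,|H(g_t\nu)-H(\mu^+)|>\delta\ \text{ for all }t\le-m\,\big\}$$

has positive probability. The shift is ergodic, so almost surely the shift of $h$ by $k$ lies in $B$ for infinitely many $k>0$. Fix such a realization, for which $\mu^\pm$ also exist.

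There are finitely many possibilities for the function $u\circ g_k^{-1}$ and for the permutation of the cells induced by $g_k$. Restrict to an infinite set $I$ of these times on which both are constant. Write $u'=u\circ g_k^{-1}$, $p'=g_kp$ and $Y_q=g_kX_q$ for $k\in I$, and put

$$f(x,\kappa)=u'\big(x,\ \kappa_{Y_j},\ (\mu^{e_q}_{Y_q})_{q\ne p,j}\big).$$

This is a single separately continuous function on $K_{p'}\times K$, independent of $k\in I$. That the shifted increments lie in $B$ says exactly that

$$|f(g_ka,\,g_t\nu)-f(g_ka,\,\mu^+)|>\delta\qquad(k\in I,\ t\le k-m).$$

Let $x\in K_{p'}$ be a subsequential limit of the point masses at $g_ka$, for $k\in I$. Holding $t$ fixed and using continuity in the first variable gives

$$|f(x,g_t\nu)-f(x,\mu^+)|\ge\delta\qquad\text{for every }t.$$

But $g_t\nu\to\mu^+$ as $t\to+\infty$. This contradicts continuity in the second variable and proves the claim.

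*Choosing the system.* Apply the claim to the players $j\neq p$ one after another. It gives $\tau(\mu^+)=\tau(\mu^-)$ almost surely. Two independent random variables that are almost surely equal are almost surely constant. Call this constant $\varphi_\tau$.

Finally, $\mu^+=h_1\tilde\mu$, where $\tilde\mu=\lim_{t\to\infty}h_2\cdots h_t\nu$ is independent of $h_1$. Each event $h_1=g$ has positive probability. Conditioning on it shows that $\tau(g\tilde\mu)=\varphi_\tau$ almost surely. There are countably many pairs $(\tau,g)$, so some realization $\mu$ of $\tilde\mu$ satisfies all these equations, including those with $g=1$. ∎

We can now prove Theorem 4. First suppose everything is countable, and take $\mu$ from Lemma 4. Replace its means by lotteries, one cell at a time.

Apart from the action $a$, a test involves only finitely many choices. So Lemma 3 allows each replacement to change all tests by an arbitrarily small amount, uniformly. We obtain lotteries $\lambda$ with $|\tau(\lambda)-\tau(\mu)|\le\delta/2$ for every test. Applying this to $\tau$ and to $\tau\circ g$ gives the theorem.

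In general, suppose the theorem fails for some $\delta$. We build increasing countable sets of actions and countable subgroups, starting with one action from each cell and the trivial subgroup. At each step we do the following.

1. For each system of lotteries with rational weights on the current actions, choose a test and a group element that violate the conclusion. Add the test's action and the group element.
2. For each pair of current actions in the same $\Gamma$-orbit, add a group element taking one to the other.
3. Take the generated subgroup, and close the actions under it.

The union of these steps is a countable instance whose cells are the traces of the original cells. The restricted functions are race-free. The countable case therefore gives a system with error at most $\delta/2$ in this instance. Since the functions are bounded, we can make its weights rational while keeping the error at most $\delta$.

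This system has finite supports, so it was considered at some step, and a violation was added for it. This is a contradiction. ∎

## 8 A Related Markov Decision Process

Fix a game satisfying the hypotheses of Theorem 1.

**Lemma 5** *There are choices of lotteries $\lambda^k$, numbers $\theta_k\to0$, and a polynomial map $Q_\alpha$ for each action class $\alpha$, such that*

$$\big\|c_p\big(s,a,\sigma(w,\lambda^k)_{-p}(s)\big)-Q_\alpha(w)\big\|_1\le\theta_k$$

*for every symmetric plan $w$, situation $(s,p)$ and action $a\in\alpha\cap\mathcal A_p(s)$.*

Call two states linked if there is a matching between them, and choose a representative $s_0$ from each class of linked states. Let $\Gamma$ be the group of matchings from $s_0$ to itself, and let $\Phi$ consist of the coordinates of the functions $c_p(s_0,\cdot)$. The cells of Section 7 are then the cells at $s_0$.

Apply Theorem 4 with $\delta=1/k$. Transport the resulting lotteries to each other state linked to $s_0$ by one chosen matching. This defines $\lambda^k$.

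We claim that any two actions in the same class have expected consequences against $\sigma(w,\lambda^k)$ that differ by at most $1/k$ in each coordinate. The chosen matchings preserve consequences, lotteries and the weights $w_\alpha$. We may therefore assume that the actions are $a\in\mathcal A_p(s_0)$ and $ga$, with $g\in\Gamma$. Since $g$ preserves action classes,

$$c_{gp}\big(s_0,ga,\sigma(w,\lambda^k)_{-gp}(s_0)\big)=c_p\big(s_0,a,\sigma(w,g^{-1}\lambda^k)_{-p}(s_0)\big).$$

Each coordinate on the right is a convex combination of tests evaluated at $g^{-1}\lambda^k$. The corresponding coordinate for $a$ is the same combination evaluated at $\lambda^k$. This proves the claim.

Now choose one action from each class $\alpha$. Its expected consequence is a polynomial in $w$ of degree at most $n-1$, with coefficients bounded independently of $k$. Pass to a subsequence along which all these finitely many coefficients converge, and let $Q_\alpha$ be the limit. Convergence is uniform over plans, so the claim gives the lemma. ∎

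Write $Q_\alpha(w)=(r_\alpha(w),t_\alpha(w))$. The vector $t_\alpha(w)$ is a probability on $\mathcal C$, being a limit of probabilities.

For each plan $w$, consider the finite Markov decision process with states $\mathcal C$, actions $\alpha$, rewards $r_\alpha(w)$ and transitions $t_\alpha(w)$. Its optimal value satisfies

$$v_w(C)=\max_{\alpha\text{ belonging to }C}\big[r_\alpha(w)+\gamma\,t_\alpha(w)\cdot v_w\big].$$

This is the fixed point equation of a $\gamma$-contraction that depends continuously on $w$. So $v_w$ is continuous in $w$, and there is a constant $L\ge1$, depending only on the reward bound and $\gamma$, with $|v_w|\le L$. Let $BR(w)$ be the set of plans supported on maximizing classes.

Suppose the opponents of $p$ use $\sigma(w,\lambda^k)$ and $p$ plays $a\in\alpha$ in state $s$. Let $C'$ be the class of her next situation. Lemma 5 gives

$$\Big|\,\mathbb E\big[R_p+\gamma v_w(C')\big]-\big[r_\alpha(w)+\gamma\,t_\alpha(w)\cdot v_w\big]\Big|\le L\theta_k.\tag{1}$$

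Apply (1) after every history and sum with weights $\gamma^t$. Starting from a situation of class $C$, every strategy of $p$ earns at most

$$v_w(C)+\frac{L\theta_k}{1-\gamma}.$$

Every strategy that uses only maximizing classes earns at least

$$v_w(C)-\frac{L\theta_k}{1-\gamma}.$$

Choose $k$ with $2L\theta_k/(1-\gamma)\le\varepsilon$. Any $w'\in BR(w)$ then proves the first part of Theorem 1.

The plans form a finite product of simplices. The correspondence $BR$ has nonempty convex values and a closed graph. Kakutani's theorem gives $w^*\in BR(w^*)$, and this plan does not depend on $k$. Taking $v=v_{w^*}$ proves the second part. ∎

The same estimate allows the action classes to be only approximately finite in number.

**Corollary 2** *Suppose a race-free game has a symmetry with finitely many classes of situations. Suppose also that, for each $\delta>0$, there is a finite family of action classes with this property: every $a\in\mathcal A_p(s)$ has a substitute $a'\in\mathcal A_p(s)$ in one of those classes, with $\|c_p(s,a,b)-c_p(s,a',b)\|_1\le\delta$ for all actions $b$ of the opponents. Then the game has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

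Delete the actions outside the finite family. Matchings restrict to the remaining game, so the proof above applies to it. A deleted action satisfies (1) for the class of its substitute, with $\theta_k+\delta$ in place of $\theta_k$. Choose $\delta$ small and then $k$ large. ∎

## 9 Games without Equilibria

We first prove Theorem 2. Suppose no larger-integer form avoids $\mathcal P$, and consider a game that is finite up to symmetry and avoids $\mathcal P$.

If the game had a race, Lemma 1 would give ladders of every length in a form avoiding $\mathcal P$. The actions within a ladder are distinct, because its rows are distinct and so are its columns. Every finite restriction of the corresponding larger-integer form occurs in a sufficiently long ladder. That form would therefore avoid $\mathcal P$, a contradiction. So the game is race-free, and Theorem 1 applies.

Conversely, suppose a larger-integer form avoids $\mathcal P$. Use it as a one-state game, paying $1$ for the larger integer, $-1$ for the smaller, and $0$ to the other players. Take $E$ to be equality. Shifts by even integers are matchings, so the game is finite up to symmetry.

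Against any mixed action, each of the two active players can earn arbitrarily close to $1$ per stage. Their rewards sum to zero. Hence there is no $\varepsilon$-equilibrium for $\varepsilon<1$. ∎

For Theorem 3 we use a theorem of Lin and Sternfeld (1985). *Every closed, convex, noncompact subset $D$ of a Banach space admits a Lipschitz map $f:D\to D$ with $\inf_{z\in D}\|z-f(z)\|>0$.* We combine it with the standard device of encoding a fixed point problem as a quadratic imitation game (see Babichenko, 2016).

Let $D$ be the closure in $\ell^2$ of the probability vectors on $\mathbb N$. It is convex, and it is noncompact because it contains the standard basis. Take $f$ as above, with Lipschitz constant $\ell$ and with $\|z-f(z)\|\ge d>0$. Choose $m$ so large that $\eta=2/\sqrt m$ satisfies

$$(1+\sqrt2+\sqrt2\,\ell)\,\eta<d.$$

For $x\in\mathbb N^m$, let $\hat x\in D$ be its empirical distribution. The empirical distribution of $m$ independent samples from a probability vector has mean squared error at most $1/m$. Hence every point of $D$ is within $\eta$ of some $\hat x$.

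For each $y\in\mathbb N^m$, choose $y^\dagger\in\mathbb N^m$ with $\|\widehat{y^\dagger}-f(\hat y)\|\le\eta$. Both players have action set $\mathbb N^m$, and the rewards are

$$R_1(x,y)=-\|\hat x-\widehat{y^\dagger}\|^2,\qquad R_2(x,y)=-\|\hat x-\hat y\|^2.$$

These depend only on the pattern of equalities among the entries of $x$ and $(y,y^\dagger)$. So they take finitely many values. By the argument for names in Section 5, ladders have bounded length, and by Lemma 1 there is no race.

Suppose independent random actions $x$ and $y$ form an $\eta^2$-equilibrium. Put $b=\mathbb E\hat x$ and $z=\mathbb E\widehat{y^\dagger}$, both of which lie in $D$. For every fixed vector $e$,

$$\mathbb E\|\hat x-e\|^2=\mathbb E\|\hat x-b\|^2+\|b-e\|^2.$$

Player 2 has an action whose empirical distribution is within $\eta$ of $b$. Her equilibrium condition therefore gives $\mathbb E\|\hat y-b\|^2\le2\eta^2$. In the same way, player 1's condition gives $\mathbb E\|\hat x-z\|^2\le2\eta^2$. It follows that

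$$\|b-z\|\le\sqrt2\,\eta,\qquad \|z-f(b)\|\le\eta+\ell\,\mathbb E\|\hat y-b\|\le(1+\sqrt2\,\ell)\,\eta.$$

Thus $\|b-f(b)\|<d$, a contradiction. ∎

If player 2 could choose any pair of tuples in place of $(y,y^\dagger)$, this would be a game with names, and Theorem 1 would give approximate equilibria. Deleting some of her actions creates no race. It removes the symmetry, and with it the approximate equilibria.

## 10 Conclusion

A race-free discounted game that is finite up to symmetry can be solved approximately through a finite fixed point problem on its classes. Symmetric situations receive the same plan and the same limiting value. For zero-sum one-shot games, the absence of races was already known to give a value. For general-sum games it does not give approximate equilibria, and finiteness up to symmetry is enough to restore them.

The equilibria cannot in general be made exact, as the guessing game on the integers shows. Our construction of the lotteries is not effective for an arbitrary group. It remains to determine which descriptions of a game allow agents to compute or learn them efficiently.

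## References

Assos, A., Attias, I., Dagan, Y., Daskalakis, C. & Fishelson, M. (2023). Online learning and solving infinite games with an ERM oracle. *Conference on Learning Theory.*

Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM,* 63(4).

Bojańczyk, M., Klin, B. & Lasota, S. (2014). Automata theory in nominal sets. *Logical Methods in Computer Science,* 10(3).

Capraro, V. & Scarsini, M. (2013). Existence of equilibria in countable games: an algebraic approach. *Games and Economic Behavior,* 79. arXiv:1203.2301.

Daskalakis, C. & Golowich, N. (2022). Fast rates for nonparametric online learning: from realizability to learning in games. *Symposium on Theory of Computing.*

Evangelidis, A. & Parker, D. (2026). Symmetry reduction for concurrent stochastic games. arXiv:2612.07957.

Fink, A. M. (1964). Equilibrium in a stochastic n-person game. *Journal of Science of the Hiroshima University, Series A-I,* 28:89–93.

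Furstenberg, H. (1963). A Poisson formula for semi-simple Lie groups. *Annals of Mathematics,* 77:335–386.

Glicksberg, I. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS,* 3:170–174.

Glicksberg, I. (1961). Weak compactness and separate continuity. *Pacific Journal of Mathematics,* 11:205–214.

Grothendieck, A. (1952). Critères de compacité dans les espaces fonctionnels généraux. *American Journal of Mathematics,* 74:168–186.

Hanneke, S., Livni, R. & Moran, S. (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *Conference on Learning Theory.*

Kaimanovich, V. A. (2003). Double ergodicity of the Poisson boundary and applications to bounded cohomology. *Geometric and Functional Analysis,* 13:852–861.

Lin, P. K. & Sternfeld, Y. (1985). Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS,* 93:633–639.

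Nash, J. F. (1951). Non-cooperative games. *Annals of Mathematics,* 54:286–295.

Reny, P. J. (1999). On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica,* 67:1029–1056.

Ryll-Nardzewski, C. (1967). On fixed points of semigroups of endomorphisms of linear spaces. *Fifth Berkeley Symposium on Mathematical Statistics and Probability.*

Tewolde, E., Zhang, B. H., Oesterheld, C., Sandholm, T. & Conitzer, V. (2025). Computing game symmetries and equilibria that respect them. *AAAI Conference on Artificial Intelligence.* arXiv:2501.08905.

Wald, A. (1945). Generalization of a theorem by v. Neumann concerning zero sum two person games. *Annals of Mathematics,* 46:281–286.

Young, N. J. (1971). On Pták's double-limit theorems. *Proceedings of the Edinburgh Mathematical Society,* 17.

Zinkevich, M. A. (n.d.). *Generalized symmetry in stochastic games.* Manuscript, Computer Science Department, Carnegie Mellon University.
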